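\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}{\mathbf{1}}

\title{\textbf{Exact covariance conditions for asymptotic normality of U-statistics of associated random variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the covariances of a stationary associated sequence must decay for its non-degenerate U-statistics to be asymptotically normal. The rate is $o(j^{-1})$ for kernels of bounded Hardy-Krause variation, and $o(j^{-3/2})$ for kernels of bounded variation in each variable separately. In neither case can $o$ be replaced by $O$. For the first class, summability of the covariances also suffices. The degree of the kernel is arbitrary, and so is the marginal distribution when covariances are measured on the scale of ranks.
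\end{abstract}

\noindent\textbf{Keywords}: {\it Association; Central limit theorem; Hardy-Krause variation; U-statistics; Wilcoxon signed rank statistic.}

\section{Introduction}

The purpose of this paper is to find the weakest rate of decay of covariances under which U-statistics of associated observations obey the central limit theorem. We begin with the notions involved.

\begin{definition}(Esary et al. (1967))
A family of random variables is associated if $\Cov(f(\mathbf X),g(\mathbf X))\ge0$ for every finite vector $\mathbf X$ taken from the family and all coordinate-wise nondecreasing $f,g$ for which the covariance exists.
\end{definition}

Independent variables are associated. Association is preserved by unions of independent families, by limits in distribution, and by taking functions which are all nondecreasing or all nonincreasing; see Bulinski and Shashkin (2007).

Throughout, $\{X_n,n\ge1\}$ is a strictly stationary associated sequence with marginal distribution function $F$. It takes values in an interval $J$, which may be $\mathbb R$. For a symmetric Borel kernel $\rho:J^k\to\mathbb R$, $k\ge2$, put
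\[
U_n=\binom nk^{-1}\sum_{1\le i_1<\dots<i_k\le n}\rho(X_{i_1},\dots,X_{i_k}).
\]
Let $\rho_c(x_1,\dots,x_c)$ be obtained by integrating out the last $k-c$ arguments of $\rho$ with respect to $F$, and let $\theta=\int\rho_1\,dF$. The remainder $R_n$ in Hoeffding's decomposition and the limiting variance are defined by
\begin{align}
U_n&=\theta+\frac kn\sum_{i=1}^n(\rho_1(X_i)-\theta)+R_n,\label{hoeff}\\
\sigma_U^2&=\Var(\rho_1(X_1))+2\sum_{j\ge1}\Cov(\rho_1(X_1),\rho_1(X_{1+j})).\nonumber
\end{align}
We measure dependence by the rank covariances
\[
r_j=\Cov(F^*(X_1),F^*(X_{1+j})),\quad j\ge1,\qquad F^*(x)=\tfrac12(F(x-)+F(x)),
\]
and we set $r_0=1/12$. If $X_1$ is square integrable and has a density bounded by $M$, then $r_j\le M^2\Cov(X_1,X_{1+j})$ by Lemma \ref{newman} below.

For a rectangle $Q=\prod_{i=1}^c[s_i,t_i]$, let $\Delta_Qf$ be the mixed increment of $f$ over $Q$, that is, the alternating sum of its values at the vertices.

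\begin{definition}
For $1\le c\le k$, let $V_c(\rho)=\sup\sum_Q|\Delta_Q\rho(\cdot,z)|$, where the supremum is over $z\in J^{k-c}$ and over finite collections of rectangles $Q\subset J^c$ with disjoint interiors. The kernel is of separately bounded variation if $V_1(\rho)<\infty$. It is of bounded Hardy-Krause variation if $V(\rho):=\sum_{c=1}^kV_c(\rho)<\infty$.
\end{definition}

For compact $J$, the usual definition of Hardy-Krause variation fixes $z$ at the upper corner. It gives the same class, since an increment at any $z$ is a signed sum of increments, of the same or higher order, anchored at that corner. The first class is much larger than the second. For instance, it contains $\ind(x+y>t)$ and $\ind(|x-y|\le t)$.

Garg and Dewan (2015, Theorem 3.3) proved asymptotic normality of $U_n$ for left-continuous kernels of bounded Hardy-Krause variation. They assumed bounded observations with a bounded density, a condition of Newman (1984) on $\rho_1$, and
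\begin{equation}\label{gamma}
\sum_{j\ge1}\Cov(X_1,X_j)^\gamma<\infty
\end{equation}
for some $\gamma<1/6$. For smooth kernels, studied earlier by Dewan and Prakasa Rao (2002), Garg and Dewan (2018a) reached $\gamma=1/3$. Garg and Dewan (2018b) treated all bounded kernels of degree 2 with $\gamma=1/21$, under smoothness assumptions on the joint densities. Another route, due to Beutner and Z\"ahle (2012, 2014), deduces the result from weak convergence of the empirical process. Louhichi (2000) proved this convergence for continuous $F$ when $r_j=O(j^{-b})$ with $b>4$. Demichev (2015) lowered the requirement to $b>(5+\sqrt{17})/4$ under an additional stochastic monotonicity assumption.

We keep the condition on $\rho_1$ and show that either entry in the relevant row of the following table is sufficient.
\begin{center}
\begin{tabular}{l|c|c}
Kernel & Summability & Rate\\ \hline
bounded Hardy-Krause variation & $\sum r_j<\infty$ & $r_j=o(j^{-1})$\\
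separately bounded variation & $\sum r_j^{2/3}<\infty$ & $r_j=o(j^{-3/2})$
\end{tabular}
\end{center}
In particular, the theorem of Garg and Dewan (2015) holds with $\gamma=1$ in \eqref{gamma}. Our results do not need boundedness of $X_1$, a density, or left-continuity of $\rho$. We also show that both rates are exact: any nonincreasing bound on $r_j$ which violates them admits a counterexample.

Section 2 collects the known facts that we use. Section 3 contains the central limit theorem, an expansion of the variance, and the counterexamples. Section 4 treats Gini's mean difference and some statistics with indicator kernels, and section 5 concludes.

\section{Preliminaries}

For real functions, $f\ll\tilde f$ means that $\tilde f+f$ and $\tilde f-f$ are nondecreasing. A Lipschitz function satisfies this with $\tilde f(x)$ a multiple of $x$.

\begin{lemma}\label{newman}(Newman (1980, 1984))
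Let $f\ll\tilde f$ and $E\tilde f(X_1)^2<\infty$. Then $|\Cov(f(X_1),f(X_j))|\le\Cov(\tilde f(X_1),\tilde f(X_j))$. If the right side is summable in $j$ and $\sigma^2=\Var f(X_1)+2\sum_{j\ge2}\Cov(f(X_1),f(X_j))>0$, then
\[
n^{-1/2}\sum_{i=1}^n(f(X_i)-Ef(X_1))\xrightarrow{\mathcal L}N(0,\sigma^2).
\]
\end{lemma}

\begin{definition}
Condition (N) holds if $\rho_1\ll\tilde\rho_1$ for some $\tilde\rho_1$ with $E\tilde\rho_1(X_1)^2<\infty$ and $\sum_j\Cov(\tilde\rho_1(X_1),\tilde\rho_1(X_j))<\infty$, and if $\sigma_U^2>0$.
\end{definition}

This is the assumption on $\rho_1$ made by Garg and Dewan (2015).

\begin{lemma}\label{nw}(Newman and Wright (1981))
If $S_1,\dots,S_m$ are the partial sums of centered, square integrable, associated variables, then $E(\max_iS_i)^2\le ES_m^2$. Consequently $E\max_iS_i^2\le2ES_m^2$.
\end{lemma}

\begin{lemma}\label{transform}(see R\"uschendorf (2009))
Let $X$ have distribution function $F$, and let $\zeta$ be uniform on $(0,1)$ and independent of $X$. Then $Y=(1-\zeta)F(X-)+\zeta F(X)$ is uniform on $(0,1)$, and $X=F^{-1}(Y)$ a.s.
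\end{lemma}

For a square integrable pair $(Y,Y')$, let $H(s,t)=\Cov(\ind(Y\le s),\ind(Y'\le t))$. Hoeffding's identity states that $\iint_{\mathbb R^2}H=\Cov(Y,Y')$. If the pair is associated, then $H\ge0$. We also use Schur's test: a matrix whose absolute row sums and column sums are at most $v$ has $\ell^2$ operator norm at most $v$.

\section{Limiting behavior of U-statistics under exact covariance conditions}

The central limit theorem is Theorem \ref{main}, and its converse is Theorem \ref{sharp}. Below, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line.

\subsection{Central limit theorem}

We first reduce to uniform marginals. Apply Lemma \ref{transform} to each $X_i$, with i.i.d.\ $\zeta_i$ independent of the observations. Since $Y_i$ is nondecreasing in $X_i$ and in $\zeta_i$, the sequence $\{Y_i\}$ is stationary and associated. Conditioning on $\{X_i\}$ shows that $\Cov(Y_1,Y_{1+j})=r_j$ for $j\ge1$, and $\Var Y_1=r_0$. Replacing $X_i$ by $Y_i$ and $\rho$ by $\rho(F^{-1}(\cdot),\dots,F^{-1}(\cdot))$ leaves $R_n$ unchanged and does not increase any $V_c(\rho)$. \emph{In estimating $R_n$ we therefore assume that $X_i=Y_i$ and $J=(0,1)$.}

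Let $P_n$ be the empirical measure, $\lambda$ the Lebesgue measure on $(0,1)$, and
\[
\nu_n=P_n-\lambda,\qquad G_n(s)=\nu_n((-\infty,s]),\qquad S_{n,c}=\int\rho_c\,d\nu_n^{\otimes c}.
\]
The oscillation of $\rho$ is at most $kV_1(\rho)$, and the proportion of $k$-tuples in $\{1,\dots,n\}^k$ with a repeated index is at most $k^2/n$. Hence $|U_n-\int\rho\,dP_n^{\otimes k}|\le k^3V_1(\rho)/n$. Expanding $(\lambda+\nu_n)^{\otimes k}$ gives
\begin{equation}\label{mises}
|R_n|\le\frac{k^3V_1(\rho)}n+\sum_{c=2}^k\binom kc|S_{n,c}|.
\end{equation}

Bagai and Prakasa Rao (1991) bounded $\sup H$ by a multiple of the covariance to the power $1/3$, and Demichev (2014) obtained every power below $1/2$. To reach the exact rates we need the following bounds on averages of $H$.

\begin{lemma}\label{pair}
Let $(Y,Y')$ be an associated pair with uniform marginals and covariance $r$. For every $\delta>0$ and every interval $I\subset\mathbb R$ of length $\delta$,
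\begin{gather}
\delta^{-2}\iint_{I\times I}H\le3(r/\delta)^{2/3},\label{pairA}\\
T(\delta):=\frac1\delta\int_{\mathbb R}\Cov\big(\ind(s<Y\le s+\delta),\ind(s<Y'\le s+\delta)\big)\,ds\le7(r/\delta)^{1/2}.\label{pairB}
\end{gather}
\end{lemma}

\begin{proof}
If $r=0$ then $H=0$, so let $r>0$. For $a>0$, the covariance of $\ind(s<Y\le s+a)$ and $\ind(t-a<Y'\le t)$ is at least $-a^2$. It equals $H(s+a,t)+H(s,t-a)-H(s,t)-H(s+a,t-a)$. Since $H\ge0$,
\begin{equation}\label{four}
H(s,t)\le H(s+a,t)+H(s,t-a)+a^2.
\end{equation}
Average \eqref{four} over $(s,t,a)\in I\times I\times[0,A]$. As $\iint H=r$, each of the first two terms on the right contributes at most $r/(A\delta)$. The choice $A=(r/\delta)^{1/3}$ gives \eqref{pairA}.

Next let $D(u)=\int H(s,s+u)\,ds$, so that $D\ge0$ and $\int D=r$. Now put $A=r^{1/3}$. Integrating \eqref{four} along $s=t\in(0,1)$ gives $D(0)\le2D(-a)+a^2$. Averaging over $a\in[0,A]$ gives $D(0)\le3r^{2/3}$. Thus
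\[
T(\delta)=\delta^{-1}\big(2D(0)-D(\delta)-D(-\delta)\big)\le6r^{2/3}/\delta,
\]
which implies \eqref{pairB} for $\delta\ge A$. For $\delta<A$, write
\[
T(\delta)=E\Lambda_\delta(Y-Y')-E\Lambda_\delta(Y-Y''),\qquad\Lambda_\delta(u)=(1-|u|/\delta)_+,
\]
where $Y''$ is uniform and independent of $Y$. We have $0\le\Lambda_\delta\le\Lambda_A$ and $E\Lambda_A(Y-Y'')\le A$. Hence $T(\delta)\le T(A)+A\le7r^{1/3}\le7(r/\delta)^{1/2}$.
\end{proof}

Define
\begin{gather*}
\alpha_n=\frac1n\sum_{j=0}^{n-1}r_j^{2/3},\qquad\beta_n=\frac1n\sum_{j=0}^{n-1}r_j^{1/2},\\
N_n(\delta)=\Big(\frac1\delta\int_{\mathbb R}\nu_n((s,s+\delta])^2\,ds\Big)^{1/2},\qquad Z_n(\delta)=\sum_{l\ge0}N_n(2^l\delta).
\end{gather*}

\begin{lemma}\label{moments}
We have $\sup_sEG_n(s)^2\le26\alpha_n^{3/4}$, and $EZ_n(\delta)^2\le C\beta_n\delta^{-1/2}$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Since $P_n$ is a positive measure,
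\begin{equation}\label{oneside}
G_n(t)\ge G_n(s)-(t-s),\qquad s\le t.
\end{equation}
Let $A_-$ and $A_+$ be the averages of $G_n$ over $[s-\delta,s]$ and $[s,s+\delta]$. Then $A_--\delta\le G_n(s)\le A_++\delta$. Applying \eqref{pairA} to all pairs $(Y_i,Y_{i'})$, including $i=i'$, gives $EA_\pm^2\le6\alpha_n\delta^{-2/3}$. So $EG_n(s)^2\le2\delta^2+24\alpha_n\delta^{-2/3}$, and we take $\delta=\alpha_n^{3/8}$.

In the same way, \eqref{pairB} gives $EN_n(\delta)^2\le14\beta_n\delta^{-1/2}$. The second assertion follows from Minkowski's inequality, because $\sum_l2^{-l/4}<\infty$.
\end{proof}

The next lemma rests on summation by parts against the empirical process. This device is used by Dehling and Taqqu (1989) and by Beutner and Z\"ahle (2014). We work on a grid so as to avoid continuity assumptions on $\rho$.

\begin{lemma}\label{HK}
If $V(\rho)<\infty$ and $2\le c\le k$, then
\[
E|S_{n,c}|\le V_c(\rho)\sup_sEG_n(s)^2\qquad\text{and}\qquad|S_{n,c}|\le V_c(\rho)\|G_n\|_\infty^2\quad\text{a.s.}
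\]
\end{lemma}

\begin{proof}
Let $x_a=(a-\frac12)/m$ for $1\le a\le m$, and let $\pi_m$ map $((a-1)/m,a/m]$ to $x_a$. Let $S^{(m)}$ be the integral of $\rho_c(\pi_m\cdot,\dots,\pi_m\cdot)$ with respect to $\nu_n^{\otimes c}$. As $G_n(0)=G_n(1)=0$, summation by parts in each coordinate gives
\[
S^{(m)}=(-1)^c\sum_{\mathbf a\in\{1,\dots,m-1\}^c}(\Delta_{Q_{\mathbf a}}\rho_c)\prod_{i=1}^cG_n(a_i/m),\qquad Q_{\mathbf a}=\prod_{i=1}^c[x_{a_i},x_{a_i+1}].
\]
We have $\sum_{\mathbf a}|\Delta_{Q_{\mathbf a}}\rho_c|\le V_c(\rho)$ and $|G_n|\le1$. With the Cauchy-Schwarz inequality, this proves both bounds for $S^{(m)}$. By Fatou's lemma, it remains to show that $S^{(m)}\to S_{n,c}$ a.s.

Let $\phi(s,t)=\sup_z|\rho(t,z)-\rho(s,z)|$. The difference $\rho(t,z)-\rho(s,z)$ is a signed sum of $2^{k-1}$ mixed increments, one for each $S\subset\{2,\dots,k\}$. In the increment indexed by $S$, the first argument runs from $s$ to $t$, each argument $i\in S$ runs between $1/2$ and $z_i$, and the other arguments equal $1/2$. Hence $\sum_a\phi(s_a,t_a)\le2^{k-1}V(\rho)$ for any disjoint intervals $[s_a,t_a]$. For each $\epsilon>0$, therefore, only finitely many $s$ satisfy $\limsup_{t\to s}\phi(s,t)>\epsilon$. So $\lim_{t\to s}\phi(s,t)=0$ for all $s$ outside a fixed countable set, which is a.s.\ null for $|\nu_n|$. Since
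\[
|\rho_c(\pi_my_1,\dots,\pi_my_c)-\rho_c(y_1,\dots,y_c)|\le\sum_{i=1}^c\phi(y_i,\pi_my_i),
\]
bounded convergence completes the proof.
\end{proof}

When only $V_1(\rho)$ is finite, the mixed increments need not be summable. We replace summation by parts by a Haar decomposition of $\nu_n$ along a randomly shifted dyadic grid, a standard tool of harmonic analysis.

\begin{lemma}\label{SBV}
Let $h$ be a Borel function on $(0,1)^2$ such that all sections $h(\cdot,y)$ and $h(x,\cdot)$ have total variation at most $v$. Then, for every sample and every $\delta>0$,
\[
\Big|\iint h\,d\nu_n\,d\nu_n\Big|\le v\big(2\sqrt\delta+5Z_n(\delta)\big)^2.
\]
\end{lemma}

\begin{proof}
Call a signed measure $\mu$ \emph{balanced} on a finite partition $\mathcal P$ of $(0,1)$ into intervals if $\mu(I)=0$ for all $I\in\mathcal P$. In that case put $[\mu]=(\sum_{I\in\mathcal P}|\mu|(I)^2)^{1/2}$. We claim that if $\mu$ is balanced on $\mathcal P$ and $\mu'$ on $\mathcal P'$, then
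\begin{equation}\label{schur}
\Big|\iint h\,d\mu\,d\mu'\Big|\le v[\mu][\mu'].
\end{equation}
Discard the cells on which the measures vanish, and let
\[
a_{IK}=\frac1{|\mu|(I)\,|\mu'|(K)}\int_K\int_Ih(x,y)\,\mu(dx)\,\mu'(dy),\qquad I\in\mathcal P,\ K\in\mathcal P'.
\]
For fixed $y$, the quantity $|\int_Ih(x,y)\mu(dx)|/|\mu|(I)$ is at most the oscillation of $h(\cdot,y)$ on $I$. These oscillations sum to at most $v$. Thus $\sum_I|a_{IK}|\le v$, and likewise $\sum_K|a_{IK}|\le v$. Schur's test gives \eqref{schur}.

Choose an integer $q\ge0$ with $2^q\delta\ge1$, and a shift $\tau\in[0,2^q\delta)$. For $0\le l\le q$, let $\mathcal P_l$ consist of the nonempty sets
\[
(0,1)\cap(\tau+i2^l\delta,\ \tau+(i+1)2^l\delta],\qquad i\in\mathbb Z,
\]
and let $\mathcal P_{q+1}=\{(0,1)\}$. Each cell of $\mathcal P_{l+1}$ is a union of at most two cells of $\mathcal P_l$. Let $\nu^{(l)}$ have constant density and mass $\nu_n(I)$ on each $I\in\mathcal P_l$, and put $M_l=(\sum_{I\in\mathcal P_l}\nu_n(I)^2)^{1/2}$. Since $\nu^{(q+1)}=0$,
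\begin{equation}\label{haar}
\nu_n=(\nu_n-\nu^{(0)})+\sum_{l=0}^q(\nu^{(l)}-\nu^{(l+1)}).
\end{equation}
The first term is balanced on $\mathcal P_0$, and its total variation on a cell $I$ is at most $2P_n(I)\le2|\nu_n(I)|+2\lambda(I)$. Hence $[\nu_n-\nu^{(0)}]\le2M_0+2\sqrt\delta$. The term $\nu^{(l)}-\nu^{(l+1)}$ is balanced on $\mathcal P_{l+1}$. Its total variation on a cell is at most $2\sum|\nu_n(I)|$, summed over the one or two subcells $I\in\mathcal P_l$. Hence $[\nu^{(l)}-\nu^{(l+1)}]\le3M_l$. Applying \eqref{schur} to every pair of terms in \eqref{haar}, we get
\[
\Big|\iint h\,d\nu_n\,d\nu_n\Big|^{1/2}\le v^{1/2}\Big(2\sqrt\delta+5\sum_{l=0}^qM_l\Big).
\]
Now average over $\tau$. The average of $M_l^2$ equals $N_n(2^l\delta)^2$, so that of $M_l$ is at most $N_n(2^l\delta)$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\{X_n\}$ be a stationary associated sequence with an arbitrary marginal distribution, and let $\rho$ be a symmetric Borel kernel of degree $k\ge2$ with $V_1(\rho)<\infty$. For all $n\ge k$,
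\begin{equation}\label{bound}
E|R_n|\le C_k\min\big\{V(\rho)\,\alpha_n^{3/4},\ V_1(\rho)\,\beta_n^{2/3}\big\}.
\end{equation}
In particular, $\sqrt n\,E|R_n|\to0$ under either of the following assumptions:
\begin{itemize}
\item[(A)] $\rho$ is of bounded Hardy-Krause variation and $\sum_{j=1}^nr_j^{2/3}=o(n^{1/3})$;
\item[(B)] $\rho$ is of separately bounded variation and $\sum_{j=1}^nr_j^{1/2}=o(n^{1/4})$.
\end{itemize}
If condition (N) holds as well, then
\begin{equation}\label{clt}
\frac{\sqrt n(U_n-\theta)}{k\sigma_U}\xrightarrow{\mathcal L}N(0,1)\quad\text{as }n\to\infty.
\end{equation}
\end{theorem}

\begin{proof}
Since $r_0=1/12$, we have $1/n\le C\min\{\alpha_n^{3/4},\beta_n^{2/3}\}$. The first bound in \eqref{bound} then follows from \eqref{mises} and Lemmas \ref{moments} and \ref{HK}.

For the second, apply Lemma \ref{SBV} with $v=V_1(\rho)$ to $\rho_c(\cdot,\cdot,x_3,\dots,x_c)$. Integrate the remaining variables against $|\nu_n|$, whose mass is at most 2. By \eqref{mises},
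\begin{equation}\label{path}
|R_n|\le C_kV_1(\rho)\big(n^{-1}+\delta+Z_n(\delta)^2\big)\qquad\text{for all }\delta>0.
\end{equation}
Take $\delta=\beta_n^{2/3}$ and use Lemma \ref{moments}.

Under (A), $\alpha_n=o(n^{-2/3})$, and under (B), $\beta_n=o(n^{-3/4})$. In both cases $E|R_n|=o(n^{-1/2})$. Finally, \eqref{clt} follows from \eqref{hoeff} and Lemma \ref{newman}, applied to the original sequence.
\end{proof}

\begin{remark}\label{suff}
The covariance assumption in (A) holds if $r_j=o(j^{-1})$, and the one in (B) holds if $r_j=o(j^{-3/2})$. They also hold if $\sum r_j<\infty$ and $\sum r_j^{2/3}<\infty$, respectively. Indeed, for each $m$, H\"older's inequality gives
\[
\sum_{m<j\le n}r_j^{2/3}\le n^{1/3}\Big(\sum_{j>m}r_j\Big)^{2/3},\qquad
\sum_{m<j\le n}r_j^{1/2}\le n^{1/4}\Big(\sum_{j>m}r_j^{2/3}\Big)^{3/4}.
\]
\end{remark}

\subsection{Asymptotic variance}

Garg and Dewan (2015, Lemma 3.2) also obtained the leading term of $\Var(U_n)$ under \eqref{gamma} with $\gamma<1/6$. Summability is enough here too.

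\begin{theorem}
If $V(\rho)<\infty$ and $\sum r_j<\infty$, then $nER_n^2\to0$. If also (N) holds, then $\Var(U_n)=k^2\sigma_U^2/n+o(1/n)$.
\end{theorem}

\begin{proof}
The second assertion follows from the first and \eqref{hoeff}. By \eqref{mises} and Lemma \ref{HK}, it suffices to prove that $nE\|G_n\|_\infty^4\to0$.

Divide $[0,1]$ into $m$ cells $I$ of equal length, and put $O_I=\sup_{t\in I}|\int_{\inf I}^tG_n|$. Integrals of $G_n$ over intervals are centered nonincreasing functions of $Y_1,\dots,Y_n$, so they are associated. Lemma \ref{nw}, applied along finer and finer subdivisions of $I$, gives
\[
nEO_I^2\le2nE\Big(\int_IG_n\Big)^2\le2\iint_{I\times I}\Gamma,\qquad\Gamma=2\sum_{j\ge0}H_j,
\]
where $H_j$ is the function $H$ of the pair $(Y_1,Y_{1+j})$. The function $\Gamma$ is integrable because $\sum r_j<\infty$.

Suppose $|G_n(s)|=g>0$. By \eqref{oneside}, there is an interval of length $g$ with endpoint $s$ in whose interior $G_n$ keeps its sign and $|G_n(t)|\ge g-|t-s|$. If $g\le2/m$, this interval is covered by three cells, so $g^2/2\le6\max_IO_I$. If $g>2/m$, it contains a cell $I$ with $|\int_IG_n|\ge1/(2m^2)$. As $|G_n|\le1$, we obtain
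\[
nE\|G_n\|_\infty^4\le288\iint_{|s-t|\le1/m}\Gamma+\sum_InP\Big(\Big|\int_IG_n\Big|\ge\frac1{2m^2}\Big).
\]
The variable $\sqrt n\int_IG_n$ is a normalized sum of a Lipschitz monotone function of the $Y_i$. By Lemma \ref{newman} it converges in law, together with its second moment. Its square is therefore uniformly integrable, and each term of the last sum tends to zero. Let $n\to\infty$ and then $m\to\infty$.
\end{proof}

\subsection{Exactness of the covariance conditions}

\begin{theorem}\label{sharp}
Let $\{a_j\}$ be positive and nonincreasing. In each of the following cases there is a stationary associated sequence, with uniform marginals on $[0,1]$ and $r_j=\Cov(X_1,X_{1+j})\le a_j$ for all $j\ge1$, for which (N) holds and \eqref{clt} fails.
\begin{itemize}
\item[(a)] $ja_j\not\to0$, and $\rho(x,y)=g(x)+g(y)+\psi(x)\psi(y)$, where $g(x)=\ind(x>2/3)$ and $\psi(x)=\ind(x\le1/2)-1/2$.
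\item[(b)] $j^{3/2}a_j\not\to0$, and $\rho(x,y)=\ind(x+y>1)$.
\end{itemize}
\end{theorem}

Associated sequences whose partial sums are not asymptotically normal were constructed by Herrndorf (1984). In our examples the linear term in \eqref{hoeff} is asymptotically normal, and the failure is due to $R_n$.

\begin{proof}
\emph{Step 1: construction.} We generate the ternary digits of $X_i$ along a tree, in which a few nodes change their state slowly in time.

Put $(b,p)=(1,4)$ in case (a) and $(b,p)=(3/2,3)$ in case (b). There are $\epsilon\in(0,1)$ and integers $1=n_0<n_1<\cdots$ with $a_{n_m}\ge\epsilon n_m^{-b}$ for $m\ge1$. Let $d_m\ge1$ be the least integer such that $w_m=3^{-d_m}$ satisfies $w_m^p\le\epsilon n_m^{-b}$. Then $w_m\asymp n_m^{-1/4}$ in case (a), and $w_m\asymp n_m^{-1/2}$ in case (b). Passing to a subsequence, we assume that $d_m$ is strictly increasing and that $n_m\ge n_{m-1}^3$.

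For a finite word $v$ over $\{0,1,2\}$, let $|v|$ be its length and $\bar v$ its mirror image, obtained by changing each letter $e$ to $2-e$. In case (a), put $L_v=n_m$ if $v$ consists of $d_m$ ones. In case (b), put $L_v=n_m$ whenever $|v|=d_m$. For all other words put $L_v=1$. In both cases $L_v=L_{\bar v}$.

To each class $\{v,\bar v\}$ attach variables $\omega_i^v\in\{0,1\}$ and $\xi_i^v\in\{1,2\}$, $i\ge1$, shared by $v$ and $\bar v$. All these variables are independent, with $P(\omega_i^v=0)=3^{-1/L_v}$ and $P(\xi_i^v=1)=1/2$. Define
\[
B_i^v=\max(\omega_i^v,\dots,\omega_{i+L_v-1}^v),\qquad\eta_i^v=B_i^v\xi_i^v.
\]
Then $\eta_i^v$ is uniform on $\{0,1,2\}$, and
\[
\kappa_v(j):=\Cov(B_1^v,B_{1+j}^v)=3^{-1-\min(j/L_v,1)}-\tfrac19\in[0,\tfrac29].
\]
Note that $\kappa_v(j)\ge1/13$ for $j\le L_v/2$, while $\eta_1^v$ and $\eta_{1+j}^v$ are independent for $j\ge L_v$. Starting from the empty word, set
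\[
e_{i,d+1}=\eta_i^{e_{i,1}\cdots e_{i,d}}\quad(d\ge0),\qquad X_i=\sum_{d\ge1}e_{i,d}3^{-d}.
\]
The sequence $\{X_i\}$ is stationary. For fixed $i$ the digits are i.i.d.\ uniform, so $X_i$ is uniform on $[0,1]$. If some of the $\eta_i^v$ are increased, the first digit which changes increases. Hence every partial sum of the series for $X_i$ is a nondecreasing function of finitely many of the independent variables $\omega,\xi$. It follows that $\{X_i\}$ is associated.

\emph{Step 2: covariances.} Fix $m\ge1$ and $n_{m-1}\le j<n_m$. Condition on all variables attached to words of length less than $d$. This determines the first $d$ digits of every $X_i$, and the next digit has conditional mean 1. So digits in different positions are uncorrelated. Let $v$ and $v'$ be the words formed by the first $d$ digits of $X_1$ and $X_{1+j}$. The next two digits have conditional covariance $\frac94\kappa_v(j)\le\frac12\ind(L_v>j)$ if $v'\in\{v,\bar v\}$, and 0 otherwise.

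If $L_v>j$, then $|v|=d_l$ for some $l\ge m$, and exactly $l-m$ proper prefixes $u$ of $v$ have $L_u>j$. For a given such $v$ and a given $v'\in\{v,\bar v\}$, the probability of observing the pair $(v,v')$ is a product over the proper prefixes $u$ of $v$. Each factor equals $1/9$ if $L_u\le j$, and is at most $1/3$ otherwise. The probability is thus at most $3^{l-m}9^{-d_l}$. The number of such words $v$ of length $d_l$ is $3^{(4-p)d_l}$. Therefore
\[
r_j\le\sum_{l\ge m}3^{(4-p)d_l}\cdot2\cdot3^{l-m}9^{-d_l}\cdot\tfrac12\,9^{-d_l-1}=\frac19\sum_{l\ge m}3^{l-m}w_l^p\le w_m^p.
\]
By the choice of $w_m$ and the monotonicity of $\{a_j\}$,
\begin{equation}\label{rj}
r_j\le\min(a_j,j^{-b}),\qquad j\ge1.
\end{equation}

\emph{Step 3: case (a).} Here $\rho_1=g+1/3$ is nondecreasing. The variables $g(X_i)=\ind(\eta_i^\emptyset=2)$ (a.s.) are i.i.d., so (N) holds. With $\bar\psi_n=n^{-1}\sum_{i\le n}\psi(X_i)$,
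\begin{equation}\label{Rpos}
R_n=\frac{n\bar\psi_n^2-1/4}{n-1}\ge\bar\psi_n^2-\frac1n.
\end{equation}
Let $v$ be the word of $d_m$ ones, and let $E_m$ be the event that $\omega_i^v=0$ for all $i<2n_m$. Then $P(E_m)\ge1/9$, and on $E_m$ we have $\eta_i^v=0$ for all $i\le n_m$. Since $1/2=0.111\ldots$ in base 3, for these $i$ the event $X_i\le1/2$ occurs on $E_m$ exactly when the first $d_m$ digits are all 1, or the first of them which differs from 1 is 0. The first $d_m$ digits of the $X_i$ are jointly independent of $E_m$, and those of $X_i$ and $X_{i'}$ are independent when $|i-i'|\ge n_{m-1}$. Consequently
\[
E(\bar\psi_{n_m}\mid E_m)=w_m/2,\qquad\Var(\bar\psi_{n_m}\mid E_m)\le n_{m-1}/n_m\le n_m^{-2/3}=o(w_m^2).
\]
Chebyshev's inequality gives $\liminf_mP(\bar\psi_{n_m}\ge w_m/4)\ge1/9$. By \eqref{Rpos}, the variables $W_n=\sqrt n(R_n+1/n)$ are nonnegative and do not tend to zero in probability.

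Let $A_n=2n^{-1/2}\sum_{i\le n}(\rho_1(X_i)-\theta)$, which converges in law to $N(0,4\sigma_U^2)$. If \eqref{clt} held, $A_n+W_n$ would have the same limit, and so $E[\arctan(A_n+W_n)-\arctan A_n]\to0$. As $W_n\ge0$ and $\{A_n\}$ is tight, this forces $W_n\to0$ in probability, a contradiction.

\emph{Step 4: case (b).} Now $\rho_1(x)=x$ and $\theta=1/2$, and (N) follows from \eqref{rj}. We show that $U_{n_m}$ has a bias of order $n_m^{-1/2}$. Fix $j\ge1$, and write $\kappa_d$ for the common value of $\kappa_v(j)$ over $|v|=d$. Consider
\[
X_1+X_{1+j}-1=\sum_{d\ge1}(e_{1,d}+e_{1+j,d}-2)3^{-d}.
\]
The first $d$ terms vanish exactly when the two prefixes of length $d$ are mirror images $v,\bar v$. The next two digits are then $\eta_1^v$ and $\eta_{1+j}^v$. The pair $(B_1^v,B_{1+j}^v)$ equals $(0,0)$ with probability $\frac19+\kappa_d$, equals $(1,1)$ with probability $\frac49+\kappa_d$, and takes each other value with probability $\frac29-\kappa_d$. So the next term is negative, zero or positive with conditional probabilities
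\[
\tfrac13,\qquad\tfrac13-\tfrac34\kappa_d,\qquad\tfrac13+\tfrac34\kappa_d.
\]
Thus some term is a.s.\ nonzero. The first such term a.s.\ determines the sign of the series, because the digits of $X_1$ are a.s.\ not eventually constant. It follows that
\[
P(X_1+X_{1+j}>1)-\frac12=\frac38\sum_{d\ge0}\kappa_d\prod_{l<d}\Big(\frac13-\frac34\kappa_l\Big)\ge0.
\]
If $n_{m-1}\le j\le n_m/2$, then $\kappa_l=0$ for $l<d_m$ and $\kappa_{d_m}\ge1/13$. The last expression is then at least $3w_m/104$. Among the pairs of indices in $U_{n_m}$, the proportion with such a lag tends to $3/4$. Hence
\begin{equation}\label{bias}
\liminf_{m\to\infty}\sqrt{n_m}\,(EU_{n_m}-\theta)>0.
\end{equation}

On the other hand, \eqref{rj} gives $\beta_n\le Cn^{-3/4}$. For $t\ge1$, use \eqref{path} with $\delta=t/\sqrt n$, and then Lemma \ref{moments}. For a suitable constant $C'$,
\[
P(\sqrt n|R_n|>C't)\le P(Z_n(\delta)^2>\delta)\le C\beta_n\delta^{-3/2}\le Ct^{-3/2}.
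\]
The linear part of $\sqrt n(U_n-\theta)$ is bounded in $L^2$. So $\sqrt n(U_n-\theta)$ is uniformly integrable, and \eqref{clt} would force its mean to tend to zero. This contradicts \eqref{bias}.
\end{proof}

\begin{remark}
Let $\{a_j\}$ be positive and nonincreasing. By Theorems \ref{main} and \ref{sharp}, the bound $r_j\le a_j$ together with (N) guarantees \eqref{clt} for all kernels of bounded Hardy-Krause variation if and only if $ja_j\to0$. It does so for all kernels of separately bounded variation if and only if $j^{3/2}a_j\to0$. Taking $a_j=j^{-1}$ and $a_j=j^{-3/2}$ shows that the exponents $\gamma=1$ and $\gamma=2/3$ in \eqref{gamma} cannot be increased. The kernel in (a) is a left-continuous step function, so that example meets every assumption of Garg and Dewan (2015) other than \eqref{gamma}.
\end{remark}

\section{Applications}

\subsection{Gini's mean difference}

Let $\rho(x,y)=|x-y|$. For bounded observations with a bounded density, Theorem \ref{main} improves Theorem 4.1 of Garg and Dewan (2015) from $\gamma<1/6$ to $\gamma=1$. For this kernel, the argument of Lemma \ref{pair} also removes the assumptions of boundedness and of a density, with covariances measured on the original scale.

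\begin{theorem}
Suppose that $EX_1^2<\infty$ and $\sum_j\Cov(X_1,X_j)<\infty$. If $\sigma_U^2>0$, then Gini's mean difference satisfies \eqref{clt}.
\end{theorem}

\begin{proof}
Since $\rho_1$ is Lipschitz, (N) holds. Let $F_n$ be the empirical distribution function of the $X_i$. The identity $|x-y|=\int(\ind(x\le s)-\ind(y\le s))^2ds$ gives
\[
R_n=\frac{U_n}n-2\int(F_n-F)^2\,ds.
\]
Let $c_j=\Cov(X_1,X_{1+j})$, and let $H_j,D_j$ be the functions $H,D$ of the pair $(X_1,X_{1+j})$. We have $H_j(s,s)\le H_j(s+a,s)+P(s<X_1\le s+a)$, and so $D_j(0)\le D_j(-a)+a$. Averaging over $a\in[0,A]$ and optimizing in $A$ gives $D_j(0)\le\sqrt{2c_j}$. Hence
\[
E\int(F_n-F)^2\,ds\le\frac2n\sum_{j=0}^{n-1}\sqrt{2c_j}=o(n^{-1/2}),
\]
by the argument of Remark \ref{suff}. As $EU_n\le2E|X_1|$, we get $\sqrt nE|R_n|\to0$, and Lemma \ref{newman} applies.
\end{proof}

\subsection{Statistics with indicator kernels}

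Consider the Wilcoxon signed rank kernel $\ind(x+y>0)$, the correlation integral kernel $\ind(|x-y|\le t)$, and the symmetrizations of $\ind(x>ty)$ and $\ind(x>y+z)$, where $t>0$ is fixed. The last two define the tests of exponentiality of Deshpande and of Hollander and Proschan. Garg and Dewan (2018b) studied these tests under \eqref{gamma} with $\gamma=1/21$ and $\gamma=1/27$, respectively, and with conditions on the joint densities.

\begin{theorem}
Let $X_1$ be square integrable with a bounded density. Suppose that \eqref{gamma} holds with $\gamma=2/3$, or that $\Cov(X_1,X_j)=o(j^{-3/2})$. Then \eqref{clt} holds for each of these four kernels, provided $\sigma_U^2>0$.
\end{theorem}

\begin{proof}
Each kernel has $V_1(\rho)\le2$, so (B) holds by Remark \ref{suff}. The function $\rho_1$ is Lipschitz because $F$ is, and the covariances are summable. So (N) holds and Theorem \ref{main} applies.
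\end{proof}

By Theorem \ref{sharp}(b), applied to $X_i-1/2$, the conclusion can fail for the Wilcoxon kernel when $\Cov(X_1,X_j)=O(j^{-3/2})$, even under the null hypothesis of a symmetric marginal distribution.

\section{Conclusions}

For kernels of bounded Hardy-Krause variation, summability of the rank covariances makes a U-statistic of associated observations asymptotically equivalent to its linear part, and the exact rate condition is $r_j=o(j^{-1})$. For kernels of separately bounded variation the exact condition is $r_j=o(j^{-3/2})$, and the Wilcoxon kernel is already a worst case. We have not considered the limit laws of degenerate U-statistics, or the expansion of the variance in the second class.

\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bagai, I. and Prakasa Rao, B.L.S. (1991). Estimation of the survival function for stationary associated processes. \emph{Statist. Probab. Lett.} 12, 385--391.
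\item Beutner, E. and Z\"ahle, H. (2012). Deriving the asymptotic distribution of U- and V-statistics of dependent data using weighted empirical processes. \emph{Bernoulli} 18, 803--822.
\item Beutner, E. and Z\"ahle, H. (2014). Continuous mapping approach to the asymptotics of U- and V-statistics. \emph{Bernoulli} 20, 846--877.
\item Bulinski, A. and Shashkin, A. (2007). \emph{Limit Theorems for Associated Random Fields and Related Systems}. World Scientific.
\item Dehling, H. and Taqqu, M.S. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. \emph{Ann. Statist.} 17, 1767--1783.
\item Demichev, V. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. \emph{Theory Probab. Appl.} 58, 675--683.
\item Demichev, V. (2015). On the invariance principle for empirical processes of associated sequences. arXiv:1509.07602.
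\item Dewan, I. and Prakasa Rao, B.L.S. (2002). Central limit theorem for U-statistics of associated random variables. \emph{Statist. Probab. Lett.} 57, 9--15. Corrigendum: 106 (2015), 147--148.
\item Esary, J.D., Proschan, F. and Walkup, D.W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.
\item Garg, M. and Dewan, I. (2015). On asymptotic behavior of U-statistics for associated random variables. \emph{Statist. Probab. Lett.} 105, 209--220. arXiv:1501.00868.
\item Garg, M. and Dewan, I. (2018a). On limiting distribution of U-statistics based on associated random variables. \emph{Statist. Probab. Lett.} 132, 7--16.
\item Garg, M. and Dewan, I. (2018b). Testing for exponentiality for stationary associated random variables. arXiv:1809.01223.
\item Herrndorf, N. (1984). An example on the central limit theorem for associated sequences. \emph{Ann. Probab.} 12, 912--917.
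\item Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 547--567.
\item Newman, C.M. (1980). Normal fluctuations and the FKG inequalities. \emph{Comm. Math. Phys.} 74, 119--128.
\item Newman, C.M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes Monogr. Ser. 5, 127--140.
\item Newman, C.M. and Wright, A.L. (1981). An invariance principle for certain dependent sequences. \emph{Ann. Probab.} 9, 671--675.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference} 139, 3921--3927.
\end{list}}

\end{document}
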